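# Vanishing Regret for Myopic Multi-Armed Bandits with Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation platform learns about an option only when a user tries it, and users try only what looks best for themselves. In the myopic multi-armed bandit model of this situation, incentive-compatible mechanisms with constant regret are known for independent arms with identical agents, and for priors with finite support. We construct such a mechanism for every joint prior with finite means and every finite set of observable agent types. We then show that a single mechanism, which does not know the horizon, has regret tending to zero against the best incentive-compatible mechanism for each horizon. Against the offline optimum, the best possible regret is either bounded or linear, and we characterize the two cases. For private types, we obtain logarithmic regret with exact incentive compatibility and show that constant regret is impossible.

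**Keywords:** Incentivized Exploration · Information Design · Multi-Armed Bandits · Correlated Priors · Heterogeneous Agents

## 1 Introduction

A service that recommends routes or products depends on its users for information. Everyone gains when an unfamiliar option is tested, but the user who tests it bears the cost. If the service cannot pay its users, its only tool is that it knows more than they do. A user may accept a recommendation that is sometimes an experiment, provided it is good advice on average. The *myopic multi-armed bandit problem* (MMAB) asks how much welfare can be obtained in this way when each option has a fixed but unknown reward.

In applications, these rewards are rarely independent. Two routes may share a bridge, and two products may share a factory. The rewards also vary continuously, and they differ between users: a road that suits a car may not suit a truck. Existing theory handles continuous rewards under independence, and it handles correlation and different users when there are finitely many states of the world.

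The combination raises a new difficulty. Under correlation, whether a user can be persuaded to try an option depends on what has been observed so far. With infinitely many possible observations, persuasion might be possible after each of them, but only with probabilities that come arbitrarily close to zero. Exploration would then never finish. We show that this does not happen: whatever can be explored at all can be explored within a fixed number of steps.

### 1.1 Past Work

Kremer et al. [6] introduced the model and found the optimal policy for two arms. Cohen and Mansour [3] found the optimal policy for many independent arms when all arms but the first take values in $\{-1,1\}$. Our starting point is the work of Maran, McMahan, and Sauerberg [10]. Their main theorem concerns independent arms and identical agents. It gives constant regret against the best incentive-compatible mechanism, and also against the offline optimum when no arm is dominated. They leave open the extensions to correlated arms and to heterogeneous agents with continuous rewards.

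For a *finite* state space, Mansour et al. [9] obtain constant regret under any prior, even when several agents play a game in each round. Immorlica et al. [5], also for a finite state space, obtain constant regret for heterogeneous agents whose types are public or reported. For private types, their policy is only approximately incentive compatible. These constructions explore in phases. The length of a phase is set by the smallest positive recommendation probability over finitely many signals, so the argument gives no bound for a general prior.

For stochastic rewards, Mansour et al. [8] developed the technique of hiding exploration among exploitation, and Sellke and Slivkins [12] characterized explorability under independent priors. Recent work [2, 11] relaxes the assumptions on what agents know and believe. We keep the standard assumptions.

### 1.2 Our Contributions

We assume only that the rewards have finite means.

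1. **Constant regret for every prior.** We give an explicit incentive-compatible mechanism with constant regret for correlated arms and public or reported types (Theorem 1(i)). This settles both extensions proposed in [10]. It also removes the finiteness of the state space from the corresponding results of [5] and the single-agent case of [9].
2. **Vanishing regret.** The constant can be replaced by $o(1)$, although the benchmark knows the horizon and our mechanism does not (Theorem 1(ii)). No rate of convergence holds for all priors (Theorem 5).
3. **A dichotomy.** We give a necessary and sufficient condition for constant regret against the offline optimum. When it fails, every incentive-compatible mechanism has linear regret (Theorem 1(iii)).
4. **Private types.** For every prior, an *exactly* incentive-compatible mechanism has regret $O(\log n)$ against the benchmark of [5]. This order is tight, and constant regret is impossible even against the best incentive-compatible mechanism (Theorems 6 and 7).

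Our mechanisms are randomized, and the constants depend on the instance. The upper bounds in items 2 and 4 are existence results. We make no claim about running time for general priors.

Several ideas are borrowed. Phases whose lengths do not depend on the rewards appear in [5, 9, 10]. Spreading a rare recommendation over a block of agents is from [9], and menus and the reduction from reported to public types are from [5]. What we add is a description of explorability by finite-dimensional subspaces, which takes the place of a finite state space. The convexity argument behind it is a relative of facial reduction [1] and of the one-period no-arbitrage theorem [4].

## 2 Preliminaries

There are $m\ge2$ arms and a set $\Theta$ of $k$ agent types. A *pair* $c=(\theta,a)$ consists of a type and an arm, so there are $K=km$ pairs. The reward vector $R=(R_c)$ is drawn once from a distribution $D$ on $\mathbb R^K$ with $\mathbb E|R_c|<\infty$ for all $c$. We call its realization $r$ the *state*, and write
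$$\Delta=\mathbb E\big[\max_c R_c-\min_c R_c\big]<\infty .$$

Agent $t$ has type $\theta_t$ and receives $R_{\theta_t,a}$ by pulling arm $a$. The types are i.i.d. and independent of $R$, with $\Pr[\theta_t=\theta]=p_\theta>0$. The distributions and the principal's policy are common knowledge. Agents know their own types and positions, but do not see the history. The model of [10] is the case where $k=1$ and $D$ is a product distribution.

Inequalities between vectors are coordinatewise.

### 2.1 Policies

A *menu* is a map $\sigma:\Theta\to[m]$. A *policy*, or mechanism, chooses a menu $\sigma_t$ in each round $t=1,2,\dots$ as a measurable function of its past observations and an independent random seed. Agent $t$ is asked to pull $\sigma_t(\theta_t)$. Following [5], we distinguish three settings.

- With *public* types, the agent is told only $\sigma_t(\theta_t)$. The principal observes the type and the reward.
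- With *reported* types, the agent sees the whole menu. The principal then observes the type and the reward.
- With *private* types, the agent sees the whole menu. The principal observes only the reward.

**Definition 1.** With public types, a policy is *Bayesian incentive compatible* (BIC) if
$$\mathbb E\big[(R_{\theta,a}-R_{\theta,b})\mathbf 1\{\sigma_t(\theta)=a\}\big]\ge0\quad\text{for all }t,\theta,a,b.\tag{1}$$
With reported or private types, it is BIC if
$$\mathbb E\big[(R_{\theta,\sigma(\theta)}-R_{\theta,b})\mathbf 1\{\sigma_t=\sigma\}\big]\ge0\quad\text{for all }t,\sigma,\theta,b.\tag{2}$$

Summing over menus shows that (2) implies (1). Until Section 6, types are public or reported.

Let $w_t(\pi)$ be the expected reward in round $t$ under policy $\pi$, and let $W_\pi(n)=\sum_{t\le n}w_t(\pi)$. The *regret* of $\pi$ against a benchmark is the benchmark's value minus $W_\pi(n)$. We use two benchmarks.

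1. *Offline-best* has value $nV_{\rm off}$, where $V_{\rm off}=\sum_\theta p_\theta\,\mathbb E[\max_aR_{\theta,a}]$.
2. *Second-best* has value $W^*(n)=\sup\{W_\pi(n):\pi\text{ is BIC}\}$.

The second-best may use a different policy for each $n$. Requiring its policies to be BIC forever is no restriction, since a policy that is BIC for $n$ rounds can go on repeating its last menu.

## 3 Mechanism

### 3.1 Intuition

For a pair $c=(\theta,a)$, define the *gain vector*
$$G_c=(R_{\theta,a}-R_{\theta,b})_{b\ne a}\in\mathbb R^{m-1}.$$
Suppose the principal recommends $a$ to type $\theta$ with probability proportional to a function $f$ of what she knows. The recommendation is incentive compatible exactly when $\mathbb E[fG_c]\ge0$. There may be infinitely many states, but there are only $m-1$ constraints. We therefore work in the space of constraints.

**Definition 2.** Let $G$ be an integrable random vector in $\mathbb R^d$ and let $\mathcal F$ be a $\sigma$-field. An *$\mathcal F$-weight* is a bounded, nonnegative, $\mathcal F$-measurable random variable $f$. It is *persuasive* for $G$ if $\mathbb E[fG]\ge0$. Define
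$$C=\{\mathbb E[fG]-y:\ f\text{ is an }\mathcal F\text{-weight},\ y\in\mathbb R^d_{\ge0}\},\qquad L(G,\mathcal F)=C\cap(-C).$$

The set $C$ is a convex cone, so $L(G,\mathcal F)$ is a linear subspace. It can only grow when $\mathcal F$ grows. Any effect on incentives that lies in this subspace can be cancelled by further recommendations. We will see that an arm can be recommended precisely when its posterior gain vector lies in the subspace. A subspace is closed under integration, so the effect of exploring in *all* of these states at once lies in it too. A single bounded weight then cancels that effect, and its bound is the number of agents needed.

Exploration reveals information, which may enlarge the subspaces. For example, let $k=1$, let $R_1$ be uniform on $[0,1]$, and let $R_2=\min\{R_1,\frac12\}+Y$ for an independent fair sign $Y$. When only $R_1$ is known, arm 2 never looks strictly better. Its subspace is $\{0\}$, and it can be tried only when $R_1\le\frac12$. After this is done, the principal sometimes knows that arm 2 is better. The subspace becomes $\mathbb R$, and arm 2 can be tried in every state, including those where the previous phase revealed nothing. The process must still stop, because dimensions can increase only finitely often.

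### 3.2 Mechanism

We first define random sets of pairs $S_\ell$ and $\sigma$-fields $\mathcal F_\ell\subseteq\sigma(R)$. Let $S_0=\emptyset$ and let $\mathcal F_0$ be trivial. For $\ell\ge0$, put
$$v_c^\ell=\mathbb E[G_c\mid\mathcal F_\ell],\qquad L_c^\ell=L(G_c,\mathcal F_\ell),\qquad S_{\ell+1}=S_\ell\cup\{c:v_c^\ell\in L_c^\ell\},$$
and let $\mathcal F_{\ell+1}$ be generated by $\mathcal F_\ell$ and the variables $\mathbf 1\{c\in S_{\ell+1}\}R_c$. We fix a version of each conditional expectation. Note that $S_{\ell+1}$ is $\mathcal F_\ell$-measurable. By induction, a principal who has observed $R_c$ for all $c\in S_\ell$ can evaluate every $\mathcal F_\ell$-measurable variable.

Let $\ell^*$ be the first index with $S_{\ell^*+1}=S_{\ell^*}$ almost surely. It exists by Lemma 2 below. Write $S^*=S_{\ell^*}$ and $\mathcal F^*=\mathcal F_{\ell^*}$. The *subspace phases mechanism* (SPM) runs as follows.

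1. For each phase $\ell=0,\dots,\ell^*-1$, go through all pairs $c=(\theta,a)$ in a fixed order.

   (a) Take an $\mathcal F_\ell$-weight $f$ that is persuasive for $G_c$ and is at least 1 on $\{v_c^\ell\in L_c^\ell\}$, as given by Lemma 1. Let $N=N_{\ell,c}$ be a positive integer with $f\le N$.

   (b) Fix two menus with
   $$\sigma^+(\theta')\in\arg\max_b\mathbb E[fR_{\theta',b}],\qquad \sigma^-(\theta')\in\arg\max_b\mathbb E[(N-f)R_{\theta',b}]$$
   for all $\theta'$. Choose $\sigma^+(\theta)=a$, which is allowed because $f$ is persuasive.

   (c) Draw a fresh $U$ uniformly from $[0,N)$. For $j=0,\dots,N-1$, run one *step*: select $\sigma^+$ if $(U+j)\bmod N<f$ and $\sigma^-$ otherwise, and use the selected menu until an agent of type $\theta$ has been served.

2. Afterwards, always use the menu $\sigma^*$ that gives each type $\theta$ its best arm among $\{a:(\theta,a)\in S^*\}$, breaking ties by index.

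The functions $f$, the integers $N$, and the menus $\sigma^\pm$ depend only on $D$. They are fixed before any agent arrives.

## 4 Analysis

**Theorem 1 (Main Result).** *Let $D$ be any prior with finite means, and let types be public or reported.*

*(i) SPM is BIC and has constant regret against second-best.*

*(ii) There is a BIC policy $\pi^*$ with $W^*(n)-W_{\pi^*}(n)\to0$ as $n\to\infty$.*

*(iii) Suppose that almost surely, for every type $\theta$, the set $S^*$ contains a pair $(\theta,a)$ with $R_{\theta,a}=\max_bR_{\theta,b}$. Then SPM has constant regret against offline-best. Otherwise, there is $\delta>0$ such that every BIC policy has regret at least $\delta n$ against offline-best for all $n$.*

We prove (i) and (iii) here, and (ii) in Section 5. The first two lemmas show that SPM is well defined.

**Lemma 1.** *Let $v=\mathbb E[G\mid\mathcal F]$ and $L=L(G,\mathcal F)$.*

*(a) Every persuasive $\mathcal F$-weight vanishes almost surely on $\{v\notin L\}$.*

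*(b) For each $z\in L$, some $\mathcal F$-weight $f$ satisfies $z+\mathbb E[fG]\ge0$.*

*(c) Some persuasive $\mathcal F$-weight is at least 1 on $\{v\in L\}$.*

*Proof.* (a) Let $f$ be persuasive and let $B\in\mathcal F$. The vector $\mathbb E[f\mathbf 1_BG]$ lies in $C$. So does its negative, since
$$-\mathbb E[f\mathbf 1_BG]=\mathbb E[f\mathbf 1_{B^c}G]-\mathbb E[fG]\quad\text{and}\quad\mathbb E[fG]\ge0 .$$
Hence $\mathbb E[f\mathbf 1_Bv]\in L$. If $\Pi$ is the orthogonal projection onto $L^\perp$, then $\mathbb E[\mathbf 1_Bf\,\Pi v]=0$ for every $B\in\mathcal F$. Thus $f\,\Pi v=0$ almost surely.

(b) This restates that $-z\in C$.

(c) The vector $z=\mathbb E[\mathbf 1\{v\in L\}G]=\mathbb E[\mathbf 1\{v\in L\}v]$ lies in $L$. Add $\mathbf 1\{v\in L\}$ to the weight given by (b). ∎

**Lemma 2.** *The index $\ell^*$ exists, and $\ell^*\le K^2m$.*

*Proof.* Call $\ell\ge1$ *quiet* if $L_c^\ell=L_c^{\ell-1}$ for all $c$. The subspaces are nested in $\ell$ and $\sum_c\dim L_c^\ell\le K(m-1)$, so at most $K(m-1)$ indices are not quiet. Split $\{1,\dots,K^2m\}$ into $Km$ intervals of length $K$. One of them, say $\{j+1,\dots,j+K\}$, contains only quiet indices.

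Let $B_\ell=\{S_\ell=S_{\ell-1}\}$, which belongs to $\mathcal F_{\ell-1}$. On $B_\ell$, the new generators of $\mathcal F_\ell$ equal the $\mathcal F_{\ell-1}$-measurable variables $\mathbf 1\{c\in S_{\ell-1}\}R_c$. Therefore $\mathbf 1_{B_\ell}v_c^\ell$ is $\mathcal F_{\ell-1}$-measurable, and so $v_c^\ell=v_c^{\ell-1}$ almost surely on $B_\ell$. If $\ell$ is quiet, then almost surely on $B_\ell$,
$$\{c:v_c^\ell\in L_c^\ell\}=\{c:v_c^{\ell-1}\in L_c^{\ell-1}\}\subseteq S_\ell .$$
That is, $B_\ell\subseteq B_{\ell+1}$ up to a null set.

It follows that $B_{j+1}\subseteq\dots\subseteq B_{j+K+1}$ up to null sets. Outside $B_{j+K+1}$, the sets $S_\ell$ would grow strictly $K+1$ times, but there are only $K$ pairs. Hence $S_{j+K+1}=S_{j+K}$ almost surely. ∎

Lemma 1(a) and the equality $S_{\ell^*+1}=S^*$ give the property of $S^*$ that we use from now on.

**Observation 1.** *Every $\mathcal F^*$-weight that is persuasive for $G_c$ vanishes almost surely on $\{c\notin S^*\}$.*

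**Theorem 2.** *SPM observes $R_c$ for every $c\in S^*$ during its phases, and it satisfies (2).*

*Proof.* Suppose the rewards of $S_\ell$ are known when phase $\ell$ begins, so that the principal can evaluate the weights of that phase. Let $c=(\theta,a)\in S_{\ell+1}\setminus S_\ell$. Then $f\ge1$. Some $j$ has $(U+j)\bmod N<1$, and in that step an agent of type $\theta$ pulls $\sigma^+(\theta)=a$. The first claim follows by induction.

The step to which round $t$ belongs, if any, is determined by $\theta_1,\dots,\theta_{t-1}$. These types are independent of $R$ and of the draws $U$. It is therefore enough to check (2) for the menu of each fixed step, and for $\sigma^*$.

Given $R$, a fixed step selects $\sigma^+$ with probability $f/N$ and $\sigma^-$ with probability $(N-f)/N$. The left side of (2), for a menu $\sigma$, type $\theta'$ and arm $b$, is thus
$$\frac1N\,\mathbb E\Big[(R_{\theta',\sigma(\theta')}-R_{\theta',b})\big(f\,\mathbf 1\{\sigma=\sigma^+\}+(N-f)\mathbf 1\{\sigma=\sigma^-\}\big)\Big].$$
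This is nonnegative by the choice of $\sigma^\pm$.

For $\sigma^*$, let $\gamma(\theta)$ be the least arm maximizing $\mathbb E[R_{\theta,a}\mid\mathcal F^*]$. The weight $\mathbf 1\{\gamma(\theta)=a\}$ is persuasive for $G_{\theta,a}$. By Observation 1, $(\theta,\gamma(\theta))\in S^*$ almost surely, and in particular $\sigma^*$ is well defined. Since $\mathbb E[R_c\mid\mathcal F^*]=R_c$ on $\{c\in S^*\}$, the arm $\sigma^*(\theta)$ also maximizes $\mathbb E[R_{\theta,a}\mid\mathcal F^*]$ over all arms. As $\sigma^*$ is $\mathcal F^*$-measurable, (2) follows. ∎

Next we show that no BIC policy explores more than SPM, however long it runs.

**Lemma 3.** *Under every BIC policy, $(\theta,\sigma_t(\theta))\in S^*$ almost surely for all $t$ and $\theta$.*

*Proof.* Suppose the claim holds before round $t$. Then, almost surely, every reward observed so far equals the corresponding variable $\mathbf 1\{c\in S^*\}R_c$. So $\sigma_t$ almost surely equals a measurable function of these variables, the seed, and the past types. The seed and the types are independent of $R$. Integrating them out shows that, for $c=(\theta,a)$,
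$$f=\Pr[\sigma_t(\theta)=a\mid R]$$
has an $\mathcal F^*$-measurable version. By (1), it is persuasive for $G_c$. Observation 1 now gives
$$\Pr[\sigma_t(\theta)=a,\ c\notin S^*]=\mathbb E[f\,\mathbf 1\{c\notin S^*\}]=0 .\qquad∎$$

Define
$$V=\sum_\theta p_\theta\,\mathbb E\Big[\max_{a:(\theta,a)\in S^*}R_{\theta,a}\Big].$$

**Theorem 3.** *Every BIC policy has $w_t\le V$ for all $t$. For every $n$,*
$$nV-W_{\rm SPM}(n)\le\Delta\sum_{\ell<\ell^*}\ \sum_{c=(\theta,a)}\frac{N_{\ell,c}}{p_\theta}.$$

*Proof.* The first claim follows from Lemma 3. Let $\tau$ be the total length of the phases. A step for type $\theta$ lasts $1/p_\theta$ rounds in expectation, so the double sum equals $\mathbb E\tau$. Since $\tau$ depends only on the types,
$$V-w_t({\rm SPM})=\mathbb E\big[(R_{\theta_t,\sigma^*(\theta_t)}-R_{\theta_t,\sigma_t(\theta_t)})\mathbf 1\{t\le\tau\}\big]\le\Delta\Pr[\tau\ge t].$$
Summing over $t$ gives the bound. ∎

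Since $W^*(n)\le nV$, Theorems 2 and 3 prove Theorem 1(i). The condition in Theorem 1(iii) holds exactly when $V=V_{\rm off}$. If it fails, take $\delta=V_{\rm off}-V$. This proves (iii). Note that when $k=1$, the time $\tau$ is deterministic.

*Remark 1 (independent arms).* Let $k=1$ and let the arms be independent with means $\mu_1\ge\dots\ge\mu_m$. Suppose $\Pr[R_i<\mu_j]>0$ for all $i<j$. Assume inductively that all arms before $j$ are almost surely in $S^*$. For small $\varepsilon>0$, the weight $\varepsilon+\mathbf 1\{R_i<\mu_j\text{ for all }i<j\}$ is persuasive for $G_j$. Observation 1 gives $j\in S^*$ almost surely, and we recover the offline guarantee of [10].

The condition is stated in [10] as $\inf D_i\le\mu_j$, where $D_i$ is the support of $R_i$, and the case of equality needs care. If $R_1$ is uniform on $[0,1]$ and $R_2$ is uniform on $[-1,1]$, then $v_2^1=-R_1$ and $L_2^1=\{0\}$. Hence $S^*=\{1\}$, and the offline regret is linear.

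## 5 Achieving Second-Best

We now prove Theorem 1(ii). For a BIC policy, define the *loss* $\Lambda_\pi(n)=nV-W_\pi(n)$, and let $\Lambda^*(n)=nV-W^*(n)$. By Theorem 3, both are nondecreasing in $n$, and $\Lambda^*(n)$ is bounded. Let $\Lambda^*<\infty$ be its limit.

**Theorem 4.** *Some BIC policy $\pi^*$ has $\Lambda_{\pi^*}(n)\le\Lambda^*$ for all $n$. Its regret against second-best is therefore at most $\Lambda^*-\Lambda^*(n)$, which tends to zero.*

*Proof.* We describe policies in sequence form [13]. A *path* is a sequence $h=(\sigma_1,\theta_1,\dots,\sigma_{t-1},\theta_{t-1},\sigma_t)$. Given a policy, let $x_h(R)$ be the probability, over the seed, that it chooses the menus of $h$ when the types are those of $h$. These variables have two properties.

- Each $x_h$ takes values in $[0,1]$ and is a function of the rewards $R_{\theta_s,\sigma_s(\theta_s)}$ with $s<t$.
- We have $\sum_\sigma x_{(\sigma)}=1$, and $\sum_\sigma x_{(h,\theta,\sigma)}=x_h$ for all $h$ and $\theta$.

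Conversely, every family that has these properties almost surely comes from a policy. After $(h,\theta)$, the policy chooses $\sigma$ with probability proportional to $x_{(h,\theta,\sigma)}$, which it can evaluate from its observations. If all these numbers vanish, it chooses arbitrarily.

The probability $\Pr[\sigma_t=\sigma\mid R]$ is the sum of $p_{\theta_1}\cdots p_{\theta_{t-1}}x_h$ over the paths with $t$ menus that end in $\sigma$. So $w_t$ and the left sides of (1) and (2) are finite sums of terms $\mathbb E[x_hY]$, where each $Y$ is integrable and does not depend on the policy.

Choose BIC policies $\pi_n$ with $\Lambda_{\pi_n}(n)\le\Lambda^*(n)+1/n$. The first property places each $x_h$ in a bounded, closed, convex subset of $L^2(D)$. There are countably many paths, so along a diagonal subsequence every $x_h^{\pi_n}$ converges weakly within its set. The linear equations pass to the limit, which therefore defines a policy $\pi^*$.

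Because $0\le x_h\le1$, truncating $Y$ shows that $\mathbb E[x_hY]$ converges along the subsequence for every integrable $Y$. Hence $\pi^*$ is BIC. For each fixed $s$, taking limits along the subsequence,
$$\Lambda_{\pi^*}(s)=\lim\Lambda_{\pi_n}(s)\le\lim\Lambda_{\pi_n}(n)=\Lambda^* .\qquad∎$$

The convergence can be arbitrarily slow, even in the original setting of [6].

**Theorem 5.** *For every positive sequence $\varepsilon_n\to0$, there is an instance with one type and two independent arms with rewards in $[0,1]$ in which every BIC policy has regret at least $\varepsilon_n$ against second-best for all large $n$.*

*Proof.* Choose a random variable $X\in(0,\frac12]$ with $\Pr[X\le\frac1{2n}]\ge16\varepsilon_n$ for all large $n$. Let $R_1$ equal $1$, $0$, or $1-X$ with probabilities $\frac12,\frac14,\frac14$. Let $R_2$ be uniform on $\{0,1\}$. Since $\mathbb ER_1>\mathbb ER_2$, the first agent must pull arm 1, and in every round the constraint for arm 1 follows from the constraint for arm 2.

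For $s\in[0,1)$, let $\pi_s$ recommend arm 2 to the second agent exactly when $R_1<1-s$, and recommend the best explored arm afterwards. It is BIC because
$$\mathbb E\big[(\tfrac12-R_1)\mathbf 1\{R_1<1-s\}\big]\ge\tfrac14\cdot\tfrac12-\tfrac14\cdot\tfrac12=0 .$$
The policy $\pi_0$ recommends a best arm from round 3 on, so $V=V_{\rm off}$.

Fix a BIC policy $\pi$, and let $J\in\{2,3,\dots,\infty\}$ be the first round in which it pulls arm 2. The pair $(R_1,J)$ is independent of $R_2$. Given $R_1=r$ and $J$, each round before $J$ has expected loss $(1-r)/2$, and round $J$ has expected loss $r/2$.

If $\Pr[R_1<1,\ J>2]>0$, it follows that $\lim\Lambda_\pi(n)>\lim\Lambda_{\pi_0}(n)$. The regret of $\pi$ is then eventually bounded away from zero. Otherwise, $\Lambda_\pi(n)\ge\Lambda_{\pi_0}(n)$ for $n\ge2$, and the regret is at least
$$\Lambda_{\pi_0}(n)-\Lambda_{\pi_{1/n}}(n)=\tfrac18\,\mathbb E[(1-nX)^+]\ge\tfrac1{16}\Pr\big[X\le\tfrac1{2n}\big].\qquad∎$$

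## 6 Private Types

With private types, a menu $\sigma$ yields only a sample from the distribution
$$Q_\sigma(r)=\sum_\theta p_\theta\,\delta_{r_{\theta,\sigma(\theta)}},$$
where $\delta_y$ is the point mass at $y$. Let $u_\sigma(r)$ be its mean, and let $M=m^k$ be the number of menus. Put $G_\sigma=(R_{\theta,\sigma(\theta)}-R_{\theta,b})_{\theta,b}$, so that (2) reads $\mathbb E[G_\sigma\mathbf 1\{\sigma_t=\sigma\}]\ge0$. Write $x^\pi_{t,\sigma}(r)$ for the probability that $\pi$ uses $\sigma$ in round $t$ in state $r$.

We first build a BIC policy $\pi^0$ that eventually uses every menu that can be used. For each $\sigma$, choose countably many pairs $(\pi,t)$, with $\pi$ BIC, to maximize the $D$-measure of the union of the sets $\{x^\pi_{t,\sigma}>0\}$. The maximum is attained because a countable union of countable families is countable. The union then contains every set of this form, up to a null set.

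List the chosen pairs for all menus so that each appears infinitely often. For each entry $(\pi,t)$ in turn, $\pi^0$ runs $\pi$ for $t$ rounds with a fresh seed, ignoring earlier runs. Each round of $\pi^0$ is a round of a BIC policy, so $\pi^0$ is BIC. Define
$$E_\sigma=\{r:x^{\pi^0}_{t,\sigma}(r)>0\text{ for some }t\}.$$
This set agrees with the maximal union up to a null set.

Call a policy, BIC or not, *confined* if almost surely it uses $\sigma$ only when $R\in E_\sigma$. By maximality, every BIC policy is confined. The runs of $\pi^0$ are independent given $R$, so by the Borel–Cantelli lemma, $\pi^0$ almost surely uses every $\sigma$ with $R\in E_\sigma$ infinitely often. Let
$$V_{\rm pri}=\mathbb E\Big[\max_{\sigma:R\in E_\sigma}u_\sigma(R)\Big].$$
For finitely many states, this is the benchmark of [5]. Confinement gives $W^*(n)\le nV_{\rm pri}$.

**Theorem 6.** *For every prior with finite means and private types, some BIC policy $\pi$ has $nV_{\rm pri}-W_\pi(n)=O(\log n)$.*

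The principal needs to learn the list $Z(r)$ whose entry for $\sigma$ is $Q_\sigma(r)$ if $r\in E_\sigma$, and is blank otherwise. From a finite run, we form an *estimate* of $Z$ as follows. For each menu used, take the empirical distribution of its rewards and round each mass to the nearest subset sum of $(p_\theta)$. Leave the other entries blank.

There are finitely many subset sums. So there is $\eta>0$, depending only on $p$, such that rounding returns $Q_\sigma(r)$ exactly whenever the empirical distribution of the types served by $\sigma$ is within $\eta$ of $p$ in total variation. These types are successive i.i.d. draws from $p$, since each menu is chosen independently of the arriving type. By the law of large numbers, the infinite run of $\pi^0$ determines $Z(R)$ almost surely.

The first lemma makes any confined policy incentive compatible, by combining Lemma 1 with the hidden exploration of [8].

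**Lemma 4.** *Let $\rho$ be confined and let $s\ge1$. Some BIC policy produces, within a fixed number of rounds, an $s$-round run of $\rho$ with the correct conditional distribution given $R$.*

*Proof.* Let $\mathcal H_t$ be generated by the seed and the first $t$ observations of $\pi^0$. The subspaces $L(G_\sigma,\mathcal H_t)$ are nested. So there is $t_0$ such that, for each $\sigma$, they equal a fixed subspace $L_\sigma$ for all $t\ge t_0$.

Under $\pi^0$, the indicator $\mathbf 1\{\sigma_{t+1}=\sigma\}$ is a persuasive $\mathcal H_t$-weight. By Lemma 1(a), $\mathbb E[G_\sigma\mid\mathcal H_t]\in L_\sigma$ almost surely whenever $\sigma_{t+1}=\sigma$. On $\{R\in E_\sigma\}$ this happens infinitely often. Martingale convergence therefore gives
$$\mathbb E[G_\sigma\mid\mathcal H_\infty]\in L_\sigma\quad\text{almost surely on }\{R\in E_\sigma\}.$$

In almost every state, $\rho$ samples only from distributions listed in $Z$. So $x^\rho_{i,\sigma}(R)$ is almost surely a function of $Z(R)$, and hence has an $\mathcal H_\infty$-measurable version. It also vanishes almost surely outside $\{R\in E_\sigma\}$. Conditioning on $\mathcal H_\infty$, we obtain
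$$z_{i,\sigma}:=\mathbb E[x^\rho_{i,\sigma}(R)\,G_\sigma]\in L_\sigma .$$
By Lemma 1(b), there are $\mathcal H_{t_0}$-weights $f_{i,\sigma}$ with $z_{i,\sigma}+\mathbb E[f_{i,\sigma}G_\sigma]\ge0$. Choose an integer $N\ge2$ such that $g_i=N-1-\sum_\sigma f_{i,\sigma}\ge0$ for all $i\le s$. Let $\sigma_i^-$ be a menu with $\sigma_i^-(\theta)\in\arg\max_b\mathbb E[g_iR_{\theta,b}]$ for all $\theta$.

Our policy runs $\pi^0$ for $t_0$ rounds, followed by $s$ blocks of $N$ rounds. In block $i$, one uniformly random round performs round $i$ of a fresh run of $\rho$. Each other round selects each $\sigma$ with probability $f_{i,\sigma}/(N-1)$, and $\sigma_i^-$ with the remaining probability. The outcomes of these other rounds are discarded. For every round $t$ in block $i$,
$$N\,\mathbb E[G_\sigma\mathbf 1\{\sigma_t=\sigma\}]=z_{i,\sigma}+\mathbb E[f_{i,\sigma}G_\sigma]+\mathbf 1\{\sigma=\sigma_i^-\}\,\mathbb E[g_iG_\sigma]\ge0 .\qquad∎$$

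The policy $\pi^0$ may learn very slowly in some states. The second lemma gives a confined policy whose speed is uniform.

**Lemma 5.** *There are a confined policy $\rho$ and an integer $s$ such that, in every state $r$, the estimate from $s$ rounds of $\rho$ equals $Z(r)$ with probability at least $3/4$.*

*Proof.* A *record* consists of a menu and a reward. A finite sequence of records *leads to* $\sigma$ if, with positive probability over its seed, $\pi^0$ responds to the rewards of the sequence by choosing the menus of the sequence and then $\sigma$. For a finite set $O$ of records, let $\Gamma(O)$ be the set of menus to which some sequence of elements of $O$ leads. Repetitions and the empty sequence are allowed. The set $\Gamma(O)$ is nonempty and increases with $O$. It is a measurable function of the records, because there are countably many sequences to consider.

Let $O(r)$ be the set of the at most $kM$ records $(\sigma,r_{\theta,\sigma(\theta)})$ that are possible in state $r$. Each has probability at least $p_{\min}=\min_\theta p_\theta$ when its menu is used. Hence $\Gamma(O(r))=\{\sigma:r\in E_\sigma\}$.

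Let $\rho$ choose uniformly from $\Gamma(O)$, where $O$ is the set of records it has seen. It is confined because $O\subseteq O(r)$. Call $O$ *complete* if it contains every record of $O(r)$ whose menu is in $\Gamma(O)$.

If $O$ is complete, then $\Gamma(O)=\Gamma(O(r))$. Indeed, take a sequence from $O(r)$ that leads to $\sigma$. Each proper prefix leads to the menu of the next record, so by induction every record of the sequence lies in $O$.

If $O$ is not complete, the next round adds a new record with probability at least $p_{\min}/M$. So $O$ becomes complete after at most $kM^2/p_{\min}$ rounds in expectation. From then on, $\rho$ chooses uniformly among all $\sigma$ with $r\in E_\sigma$.

Choose $j_0$ so that, with probability at least $1-\frac1{8M}$, the empirical distribution of the first $j$ terms of an i.i.d. sequence of types is within $\eta$ of $p$ for all $j\ge j_0$. By the previous paragraph, there is $s$, independent of $r$, such that with probability at least $7/8$ every $\sigma$ with $r\in E_\sigma$ is used at least $j_0$ times in $s$ rounds. A union bound finishes the proof. ∎

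*Proof of Theorem 6.* Apply Lemma 4 to the policy of Lemma 5. Call the resulting procedure a *trial*, and let $T$ be its length. Trials use fresh seeds and ignore one another, so they are BIC and are independent given $R$.

In epoch $i=1,2,\dots$, run eight trials. Then, for $2^i$ rounds, use the menu that gives each type an arm of highest posterior mean given all trials so far. These rounds also satisfy (2).

By Hoeffding's inequality, in every state, a strict majority of the first $8i$ estimates equal $Z$ with probability at least $1-e^{-i}$. Choosing the best menu according to the majority estimate, or an arbitrary menu if there is none, would thus earn at least $V_{\rm pri}-\Delta e^{-i}$ in expectation. The menu we use earns at least as much, since it is optimal given the trials. At most $1+\log_2n$ epochs begin by round $n$, so
$$nV_{\rm pri}-W_\pi(n)\le8T\Delta(1+\log_2n)+\Delta\sum_{i\ge1}(2/e)^i .\qquad∎$$

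Finally, we show that this order is tight and that Theorem 1(i) does not extend to private types. The proof uses a change of measure in the style of Lai and Robbins [7].

**Theorem 7.** *There is an instance with two arms, two states, and three private types in which $nV_{\rm pri}-W^*(n)=\Omega(\log n)$ and every BIC policy has unbounded regret against second-best.*

*Proof.* Let $\omega$ be a fair sign. The three types are equally likely, and their rewards from the two arms are $(0,\omega)$, $(-2,1)$, and $(-2,-1)$. A BIC policy always sends the last two types to arm 2. Call a menu *safe* or *risky* according to whether it sends the first type to arm 1 or arm 2. A round is BIC exactly when the risky menu is at least as likely under $\omega=1$ as under $\omega=-1$.

The safe menu has mean reward 0 and reveals nothing. The risky menu yields $\omega$ with probability $\frac23$ and $-\omega$ otherwise. Both can be used in round 1, so $V_{\rm pri}=\frac16$. For a BIC policy $\pi$, put
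$$A_n=\tfrac13\sum_{t\le n}\Pr[\sigma_t\text{ risky}\mid\omega=-1],\qquad B_n=\tfrac13\sum_{t\le n}\Pr[\sigma_t\text{ safe}\mid\omega=1].$$
Then $nV_{\rm pri}-W_\pi(n)=(A_n+B_n)/2$. All logarithms below are in base 2.

Consider the joint distribution of the seed and the first $n$ observations. By the chain rule, the relative entropy of this distribution under $\omega=-1$ with respect to the one under $\omega=1$ is $A_n$ bits, because each risky round contributes $\frac13$ of a bit. For even $n$, pick a uniformly random round in $(n/2,n]$. Its menu is safe with probability $1-\alpha$ under $\omega=-1$ and $\beta$ under $\omega=1$, where
$$\alpha\le6A_n/n,\qquad\beta=6(B_n-B_{n/2})/n .$$
The data processing inequality gives $A_n\ge(1-\alpha)\log(1/\beta)-1$. If $A_n\le n^{1/3}$ and $n$ exceeds an absolute constant, then $\alpha(A_n+2)\le1$, and so $\log(1/\beta)\le A_n+2$. Thus, for all large even $n$,
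$$A_n\le n^{1/3}\quad\Longrightarrow\quad B_n-B_{n/2}\ge\frac n{24}\,2^{-A_n}.\tag{3}$$
Since $2^x\ge x$, we get $A_n+B_n\ge\min\{n^{1/3},\log(n/24)\}$ for every BIC policy. This proves the first claim.

For the second claim, let $n\ge2$ and $d=\lceil\log n\rceil$. Consider the policy that uses the risky menu until the sum of the rewards reaches $-d$, and the safe menu afterwards. It is BIC, because the two random walks can be coupled so that the one for $\omega=1$ is never lower. Under $\omega=-1$, it switches after $3d$ rounds in expectation. Under $\omega=1$, it ever switches with probability $2^{-d}\le1/n$. This policy therefore has $A_n+B_n\le\log n+2$.

Now suppose a single BIC policy has regret at most $C_0$ against second-best for all $n$. Then it satisfies $A_n+B_n\le\log n+2+2C_0$. By (3), for all large even $n$,
$$B_n-B_{n/2}\ge\kappa\,2^{B_n},\qquad\text{where }\kappa=2^{-2-2C_0}/24 .$$
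So $B_n$ grows by at least $\kappa$ each time $n$ doubles, and tends to infinity. But the same inequality gives $B_n\ge\kappa2^{B_n}$, which bounds $B_n$. This is a contradiction. ∎

## 7 Future Work

The policy of Theorem 4 comes from a compactness argument. It would be useful to describe it directly, as [3, 6] do for their optimal policies, and to find classes of continuous priors for which it can be computed efficiently. For private types, we have determined the worst-case order of regret against $nV_{\rm pri}$. Against second-best, we have shown only that it is unbounded and at most logarithmic, and the exact order remains open.
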